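\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTI}{\mathrm{OPT}_{\mathrm{int}}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Optimal Efficiency for the Dark Pool Problem with Many Traders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a market of $K$ \emph{dark pools} in which all liquidity comes from other traders, each of whom learns from her own censored fills. We determine what fraction of the optimal trading volume such a market can guarantee. With fractional allocations, exponentiated gradient attains one half, and no rule with sublinear regret attains more. With integral allocations the answer is $\Theta(\ln\ln K/\ln K)$. This is attained by a polynomial-time algorithm that uses public coins and has sublinear regret against arbitrary opponents. No decentralized rule improves on it by more than a constant factor, even a rule that ignores the trader's own interest. Without public coins the fraction falls to $O(1/K)$.
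\end{abstract}

\section{Introduction}

In the dark pool problem, a trader repeatedly divides an order among $K$ venues and sees only how many of her shares were executed at each. Ganchev et al.~\citep{gknv} studied it with iid liquidity. Agarwal, Bartlett and Dama~\citep{abd} observed that liquidity is produced by other traders with goals of their own. They modeled those traders as an adversary and gave algorithms with low regret.

This paper studies the market behind that model. Every buyer and every seller is a learner, and the liquidity that one of them meets consists of the orders of the others. Do they find each other?

Low regret does not answer the question. Suppose a buyer has access to venues $\{1,3\}$ and a seller to $\{2,3\}$. If the buyer always uses venue 1 and the seller venue 2, both have zero regret and nothing is ever traded. We therefore ask for one algorithm with two guarantees. A trader who uses it should have low regret whatever the others do. If everyone uses it, the executed volume should be comparable to that of the best \emph{joint} choice of allocation strategies in hindsight. We allow order sizes, arrival times, access to venues and queue priorities to be arbitrary.

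For fractional allocations, a short argument shows that the algorithm of \citep{abd} already secures half of the optimum, and that this is tight. Our main results concern integral allocations. For a single trader, integrality affects only the rate of learning. For a market it changes what can be learned. Any rule that uses only private randomness, including the integral algorithm of \citep{abd}, can be held to a fraction $4/K$ of the optimum. Public coins, although they carry no information about the market, raise the attainable fraction to
\[
\Theta\left(\frac{\ln\ln K}{\ln K}\right).
\]
The number of rounds that each trader needs is polynomial and does not depend on the number of traders.

The algorithm has two parts. The first is a correlated sampling scheme under which, for every venue and every buyer and seller who could meet there, at least one of the two is drawn towards it. The second reconciles this scheme with self-interest. Traders are made to follow it only in a vanishing fraction of rounds, and a chain of noisy signals spreads it from there. This costs only a constant factor in volume.

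Section~\ref{sec:setup} gives the model and discusses earlier work. Section~\ref{sec:frac} treats fractional allocations. In Section~\ref{sec:int} we build the integral algorithm, prove its guarantees (Theorem~\ref{thm:main}), and prove the matching impossibility result (Theorem~\ref{thm:lb}).

\section{Setup and Related Work}
\label{sec:setup}

There are $K\ge2$ venues and $N$ traders. Trader $a$ is a buyer or a seller and has a nonempty \emph{list} $A_a\subseteq\{1,\dots,K\}$ of venues that she can use. In round $t$ she receives a volume $V_a^t\in\{0,\dots,V\}$, and is \emph{active} if it is positive. Each trader is active at most $T$ times. The total number of rounds may be much larger. In each round, each venue ranks the traders in some priority order. We call all of this data a \emph{market}. It is arbitrary, but fixed in advance.

Trader $a$ chooses an allocation $v_a\ge0$ supported on $A_a$ with $\sum_iv_{a,i}=V_a^t$. A trader with a one-element list thus represents outside liquidity. Given a profile $P=(v_a)_a$, let $B_i$ and $S_i$ be the total buy and sell orders at venue $i$. The executed volume is
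\[
\Phi(P)=\sum_{i=1}^K\min(B_i,S_i).
\]
Orders are served by priority. A buyer $a$ therefore faces the liquidity
\[
s_{a,i}(P)=\Big(S_i-\sum_{a'\text{ a buyer ahead of }a\text{ at }i}v_{a',i}\Big)^+
\]
and receives the fill $\min(v_{a,i},s_{a,i})$, exactly as in \citep{abd}. Sellers are treated symmetrically. Note that $s_a(P)$ does not depend on $v_a$. We write $r_a(w;P)=\sum_i\min(w_i,s_{a,i}(P))$ for the reward that allocation $w$ would earn, and $r_a(P)=r_a(v_a;P)$. The fills on either side of venue $i$ add up to $\min(B_i,S_i)$, so
\begin{equation}
\sum_ar_a(P)=2\Phi(P).\label{eq:sum}
\end{equation}
We also have
\begin{equation}
s_{a,i}\ge(S_i-B_i+v_{a,i})^+\ \text{ for buyers},\qquad
s_{a,i}\ge(B_i-S_i+v_{a,i})^+\ \text{ for sellers}.\label{eq:short}
\end{equation}
In particular, all orders on the smaller side of a venue are filled completely.

A \emph{rule} chooses a trader's allocation from $K,V,T$, her side and list, the round number, her volumes so far, her past fills and her private coins. It may also use \emph{public coins}, which are drawn afresh in each round, independently of the market, and shown to everyone. Let $P^t$ be the profile played in round $t$, and let $\Vol=\sum_t\Phi(P^t)$.

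We use the comparators of \citep{abd}. A \emph{strategy} $u_a$ consists of distributions $u_a^1,\dots,u_a^V$ on $A_a$, and allocates $u_a(t)=\sum_{m\le V_a^t}u_a^m$. The regret of trader $a$ is
\[
\max_{u_a}\ \E\sum_t\big[r_a(u_a(t);P^t)-r_a(P^t)\big].
\]
A regret bound must hold for arbitrary behavior of the other traders. They may use the entire past and the current public coins, but not her current private coins. For the market as a whole, let
\[
\OPT=\max_{(u_a)_a}\sum_t\Phi\big((u_a(t))_a\big),
\]
and let $\OPTI\le\OPT$ be the same maximum when every $u_a^m$ is a point mass.

A rule is \emph{$\alpha$-efficient} if there is a function $R(T)=o(T)$, which may depend on $K$ and $V$ but not on the market, such that
\[
\E\,\Vol\ge\alpha\,\OPTI-N R(T)
\]
whenever all traders follow the rule. Our algorithms satisfy this with the larger benchmark $\OPT$.

We will often use the standard bound for exponential weights~\citep{cbl}, which follows from $e^x\le1+x+x^2$ for $x\le1$.

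\begin{lemma}\label{lem:ew}
Let $g^1,g^2,\dots\in\mathbb{R}^n$ and $\eta>0$ satisfy $\eta g_i^t\le1$, and let $p_i^t\propto\exp(\eta\sum_{\tau<t}g_i^\tau)$. For every distribution $u$,
\[
\sum_t\ip{u-p^t}{g^t}\le\frac{\ln n}{\eta}+\eta\sum_t\sum_ip_i^t(g_i^t)^2.
\]
\end{lemma}

The closest earlier work is \citep{abd}. Like \citep{gknv,llp} and the work on censored inventories in \citep{lmn}, it concerns one learner facing exogenous liquidity or demand. Fragmented markets have long been studied in equilibrium~\citep{pagano,cd}, and Vidler and Kaminka~\citep{vk} train traders on their marginal contributions to cleared volume. We know of no earlier worst-case guarantee on the volume reached by traders who learn from censored fills.

The usual route from regret to welfare is through smoothness~\citep{rough}, and our fractional bound is an argument of that kind applied to gradients. That route cannot apply to the rewards themselves, as the example in the introduction shows. Indeed, markets with one buyer and one seller per round include bipartite coordination games on graphs, whose price of anarchy is unbounded~\citep{apt}. Bad equilibria can be avoided with a central party that advertises a good solution~\citep{bbm} or pays the players~\citep{steer}. The decentralized rule of \citep{myp} selects efficient outcomes of a fixed game in the limit, but does not control regret. In our setting nobody knows the game, it changes in every round, and there are no payments.

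We borrow several ideas. Our estimators are those of Exp3~\citep{exp3}. Making choices agree through shared randomness goes back to Broder~\citep{broder} and Kleinberg and Tardos~\citep{kt}, though we need a different sampling scheme. The chain of noisy signals is inspired by the contagion arguments of Rubinstein~\citep{rub} and Carlsson and van Damme~\citep{cvd}. Theorem~\ref{thm:lb} uses the principle that a planted solution can be invisible in a tree-like neighborhood, as in \citep{kms}.

\section{Optimal efficiency for fractional allocations}
\label{sec:frac}

We begin with real-valued allocations, where the mechanism that we later have to imitate is easy to see.

\subsection{Algorithm and volume bound}

In Algorithm 1 of \citep{abd}, trader $a$ keeps distributions $x_a^1,\dots,x_a^V$ on $A_a$ and plays $v_a^t=\sum_{m\le V_a^t}x_a^m$. She then updates each $x_a^m$ with $m\le V_a^t$ by exponential weights, using the gains $g_{a,i}^t=\ind(s_{a,i}\ge v_{a,i}^t)$. Her regret is $O(V\sqrt{T\ln K})$.

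\begin{theorem}\label{thm:frac}
If all traders run this algorithm with $\eta=\sqrt{\ln K/T}\le1$, then
$\Vol\ge\frac12\OPT-NV\sqrt{T\ln K}$.
\end{theorem}

\begin{proof}
By \eqref{eq:short}, at each venue either all buyers or all sellers have gain 1. Hence any strategies satisfy $\Phi(u(t))\le\sum_a\ip{u_a(t)}{g_a^t}$. Also $\ip{v_a^t}{g_a^t}\le r_a(P^t)$. Applying Lemma~\ref{lem:ew} to each of the $NV$ distributions and then using \eqref{eq:sum} gives
\[
\OPT\le\sum_{t,a}\ip{v_a^t}{g_a^t}+2NV\sqrt{T\ln K}\le2\Vol+2NV\sqrt{T\ln K}.\qedhere
\]
\end{proof}

\subsection{Lower bound and optimality}

\begin{theorem}
No rule with regret $o(T)$ is $\alpha$-efficient for any $\alpha>1/2$.
\end{theorem}

\begin{proof}
Take $V=1$ and $T$ rounds. A buyer and a seller with list $\{1\}$ are always active. So is a buyer with list $\{1,2\}$ and top priority. A seller with list $\{2\}$ is active independently in each round with probability $1-\delta$. Then $\E\,\OPTI=(2-\delta)T$.

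Let $f_t$ be the amount that the flexible buyer sends to venue 2. Her expected regret against venue 1 is $\delta\,\E\sum_tf_t$, so $\E\sum_tf_t=o(T)$. Thus $\E\,\Vol\le T+o(T)$, and $\alpha\le1/(2-\delta)$ for every $\delta\in(0,1)$.
\end{proof}

\section{Optimal efficiency for integral allocations}
\label{sec:int}

From now on all allocations that are played are integral. A buyer and a seller who each spread one share evenly over $K$ venues trade the whole share. If they round independently, they trade with probability $1/K$. The rounding must therefore be correlated. Too much correlation also fails: if one buyer faces many sellers, each of whom puts a small weight on her venue, then those sellers should arrive in different rounds. A trader does not know which situation she is in.

\subsection{Algorithm and volume bound}

We first ignore regret and describe how each trader computes a \emph{proposal} $z_a$. For later use, the proposals need to be played only in certain rounds, called \emph{trials}. A public coin makes each round a trial with probability $\eps$, independently of the past and of the proposals.

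Let $b$ be the least integer with $b^b>2K$, so that $b=\Theta(\ln K/\ln\ln K)$ as $K\to\infty$. In each round the public coins give the venues independent \emph{heights} $h_i\in\{0,\dots,b\}$, with $\P(h_i\ge k)=b^{-k}$ for $0\le k\le b$. For $x\in[\frac1{2K},1]$, define
\[
q(x,h)=\begin{cases}1&\text{if }xb^h>1,\\ xb^{h-1}&\text{otherwise,}\end{cases}
\qquad k(x)=\min\{k:xb^k>1\}\in\{1,\dots,b\}.
\]
Each height below $k(x)$ contributes at most $x/b$ to the mean of $q$. Hence
\begin{equation}
\E\,q(x,h_i)\le b^{-k(x)}+k(x)\,x/b\le2x.\label{eq:q}
\end{equation}
A \emph{unit} is a pair $e=(a,m)$ with $1\le m\le V$. It is active if $m\le V_a^t$. Algorithm~\ref{alg:prop} routes each active unit separately.

\begin{algorithm}[htb]
\begin{algorithmic}
\STATE \textbf{Input} trial probability $\eps$. Set $\eta=\min\{\eps/(2K),\sqrt{\eps\ln K/(KT)}\}$.
\STATE Initialize $p_e$ to be uniform on $A_a$ for each unit $e$ of trader $a$.
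\FOR{each round in which $a$ is active}
\FOR{each active unit $e$ of $a$}
\STATE Set $x_{e,i}=\frac12p_{e,i}+\frac1{2|A_a|}$ for $i\in A_a$.
\STATE Using private coins, mark each $i\in A_a$ independently with probability $q(x_{e,i},h_i)/8$.
\STATE If exactly one venue is marked, \emph{commit} $e$ to it and place $e$ there.
\STATE Otherwise place $e$, uncommitted, at the first venue of $A_a$.
\ENDFOR
\STATE Let $z_{a,i}$ be the number of units placed at venue $i$.
\IF{the round is a trial}
\STATE Play $z_a$. For each active $e$, set $\hat g_{e,i}=\ind(e\text{ is committed to }i\text{ and }s_{a,i}\ge z_{a,i})/(\eps x_{e,i})$.
\STATE Update $p_{e,i}\propto p_{e,i}\exp(\eta\hat g_{e,i})$.
\ENDIF
\ENDFOR
\end{algorithmic}
\caption{Correlated proposals for trader $a$}
\label{alg:prop}
\end{algorithm}

Suppose all traders run the algorithm, and let $z=(z_a)_a$. Say that a unit $e$ of trader $a$ \emph{succeeds at $i$} if it is committed to $i$ and $s_{a,i}(z)\ge z_{a,i}$. Conditionally on the past, put
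\[
g_{e,i}=\P(e\text{ succeeds at }i)/x_{e,i}.
\]
With $\hat g=0$ outside trials, $\hat g_{e,i}$ is an unbiased estimate of $g_{e,i}$. By \eqref{eq:q}, $g_{e,i}\le1/4$. The next lemma replaces the fact, used in Theorem~\ref{thm:frac}, that one side of every venue has gain 1.

\begin{lemma}\label{lem:pair}
Let $e$ be an active buy unit and $f$ an active sell unit whose owners both have access to venue $i$. Then $g_{e,i}+g_{f,i}\ge1/(256b)$.
\end{lemma}

\begin{proof}
By symmetry assume $x_{e,i}\ge x_{f,i}$, and let $k=k(x_{e,i})$. Then $\P(h_i=k)\ge b^{-k}/2$ and $x_{f,i}b^{k-1}\le x_{e,i}b^{k-1}\le1$.

Let $C$ be the event that neither $e$ nor $f$ marks a venue other than $i$. It is independent of $h_i$, and $\P(C)\ge1/2$ by \eqref{eq:q} and a union bound. Let $I$ be the number of sell units minus the number of buy units placed at $i$, not counting $e$ and $f$. Put
\[
c_+=\P(C,\ I\ge1\mid h_i=k),\qquad c_-=\P(C,\ I\le0\mid h_i=k),
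\]
so that $c_++c_-\ge1/2$.

Given $h_i=k$, the unit $e$ marks $i$ with probability $1/8$, and $f$ marks $i$ with probability at least $x_{f,i}b^{k-1}/8$. These two marks are conditionally independent of each other and of $(C,I)$. On $C\cap\{I\ge1\}$, if $e$ marks $i$ then $S_i\ge B_i$, so $e$ succeeds. On $C\cap\{I\le0\}$, if both mark $i$ then $S_i\le B_i$, so $f$ succeeds. Therefore
\[
g_{e,i}\ge\frac{b^{-k}}2\cdot\frac{c_+}{8x_{e,i}}\ge\frac{c_+}{16b},\qquad
g_{f,i}\ge\frac{b^{-k}}2\cdot\frac{c_-}8\cdot\frac{b^{k-1}}8=\frac{c_-}{128b}.
\]
Adding the two bounds proves the lemma.
\end{proof}

\begin{theorem}\label{thm:prop}
Let $\Gamma=\sqrt{KT\ln K/\eps}+K\ln K/\eps$. If all traders run Algorithm~\ref{alg:prop}, then, whatever they play outside trials,
\[
\E\sum_t\Phi(z^t)\ge\frac{\OPT}{1024\,b}-NV\Gamma .
\]
\end{theorem}

\begin{proof}
Fix optimal strategies and write $u_e=u_a^m$ for $e=(a,m)$. Sums over $e$ run over active units. Consider a venue to which active units of both sides have access, and apply Lemma~\ref{lem:pair} to the buy unit and the sell unit with the smallest gains there. Summing over such venues gives
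\[
\sum_e\ip{u_e}{g_e}\ge\frac{\Phi(u(t))}{256b}.
\]
Each success is a filled share in the profile $z$, and $p_e\le2x_e$. By \eqref{eq:sum}, conditionally on the past,
\[
\sum_e\ip{p_e}{g_e}\le2\sum_{e,i}\P(e\text{ succeeds at }i)\le4\,\E\,\Phi(z).
\]
Finally, $\eta\hat g_{e,i}\le1$, and the conditional mean of $\sum_ip_{e,i}\hat g_{e,i}^2$ is $\sum_ip_{e,i}g_{e,i}/(\eps x_{e,i})\le K/(2\eps)$. Over the active rounds of any one unit, Lemma~\ref{lem:ew} gives
\[
\E\sum_t\ip{u_e-p_e^t}{g_e^t}\le\frac{\ln K}\eta+\frac{\eta TK}{2\eps}\le2\Gamma.
\]
Summing over units, we get $\OPT/(256b)\le4\,\E\sum_t\Phi(z^t)+2NV\Gamma$.
\end{proof}

With $\eps=1$ this is already an $\Omega(1/b)$-efficient rule. However, a trader who follows it may suffer linear regret.

\subsection{Noisy signals and the regret bound}

Our remedy is to give each trader a safe alternative to her proposal and to let her learn when to take it. The alternative is the algorithm of \citep{abd} with explicit exploration, extended to compete with the proposals as well.

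\begin{lemma}\label{lem:safe}
Consider one trader for at most $T$ rounds. In each she is given a volume and a feasible integral proposal $z$, and faces an integral liquidity vector $s$. These may depend on the past, but not on her current coins. There is a \emph{safe learner} playing integral allocations whose expected regret, both against each strategy and against the sequence of proposals, is at most $R_0=O(V(K\ln K)^{1/3}T^{2/3})$.
\end{lemma}

\begin{proof}
Let $\gamma=((K+2)\ln K/T)^{1/3}$ and $M=(K+2)/\gamma$. If $\gamma>1$ the claim is trivial. Otherwise, keep distributions $x^1,\dots,x^V$ on the list, and for volume $n$ let $\bar w=\sum_{m\le n}x^m$. Draw $U$ uniformly from $[0,1)$ and round systematically:
\[
w_i=\Big\lfloor U+\sum_{j\le i}\bar w_j\Big\rfloor-\Big\lfloor U+\sum_{j<i}\bar w_j\Big\rfloor.
\]
Then $\sum_iw_i=n$, and $w_i\in\{\lfloor\bar w_i\rfloor,\lceil\bar w_i\rceil\}$ has mean $\bar w_i$. Since $s$ is integral, the reward satisfies $\E_U\,r(w)=r(\bar w)$.

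The gain vector of each $x^m$ with $m\le n$ is $(\ind(s_i\ge\bar w_i))_i$, a supergradient of $r$ at $\bar w$. One further distribution, on the two options $w$ and $z$, has gains $r(w)/V$ and $r(z)/V$. Each of these at most $K+2$ numbers is revealed by a probe: send all $n$ shares to venue $i$, or play $w$, or play $z$. Make each probe with probability $1/M$. With the remaining probability, play an option drawn from the last distribution.

Estimate a gain by $M$ times its value if it was probed, and by zero otherwise. Update by exponential weights with rate $1/(M\gamma T/\sqrt{M T\ln K}\cdot\sqrt{T/(M\ln K)})=\sqrt{\ln K/(MT)}$. Since $M\ln K=\gamma^2T$, this rate equals $\gamma/M\le1/M$. By Lemma~\ref{lem:ew}, each distribution has expected regret at most $2\sqrt{MT\ln K}=2\gamma T$. The probes cost at most $\gamma VT$ in expectation, so $R_0=5\gamma VT$ suffices.
\end{proof}

It is not enough to let each trader choose between her proposal and her safe allocation, since all of them may then settle on the safe one. Algorithm~\ref{alg:main} instead draws a public \emph{level} $\theta$, which each trader blurs into a private signal $\sigma_a$. A trader with signal $j$ often meets traders with signal $j-1$. If they follow their proposals, following hers becomes attractive, and so the behavior spreads upwards from signal 0. She stops following only where her safe allocation does about as well. This will let us charge the lost volume to volume that is actually traded.

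\begin{algorithm}[htb]
\begin{algorithmic}
\STATE Set $J=\lceil T^{1/5}\rceil$ and $\eps=1/(J+1)$. Start Algorithm~\ref{alg:prop} and a safe learner.
\STATE Start $J$ two-armed bandit algorithms, called \emph{gates}, with arms \textsc{go} and \textsc{stop}.
\FOR{each round in which $a$ is active}
\STATE Compute the proposal $z_a$, and then the safe learner's allocation $y_a$.
\STATE Draw an arm from every gate. Let $\kappa_a$ be the first gate to say \textsc{stop}, or $\infty$ if none does.
\STATE Read a public level $\theta$, uniform on $\{0,\dots,J\}$.
\STATE Draw private fair bits $\beta_a,\xi_a$, and set $\sigma_a=\theta-\xi_a$.
\IF{$\theta=0$}
\STATE The round is a trial. Play $z_a$ and update Algorithm~\ref{alg:prop}.
\ELSIF{$\beta_a=0$}
\STATE Play $y_a$ and update the safe learner.
\ELSE
\STATE Play $z_a$ if $\sigma_a<\kappa_a$, and $y_a$ otherwise.
\STATE If $1\le\sigma_a\le\kappa_a$, update gate $\sigma_a$ with the reward received.
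\ENDIF
\ENDFOR
\end{algorithmic}
\caption{An integral rule with low regret and high volume, for trader $a$}
\label{alg:main}
\end{algorithm}

All draws use fresh coins. Each gate runs exponential weights with rate $\sqrt{J/T}$. When it is updated with reward $r$, the arm that it drew, with probability $p$ say, gets the gain estimate $-(1-r/V)/p$, and the other arm gets zero.

\begin{theorem}\label{thm:main}
There is $R=O\big(V(T^{4/5}+K^2\ln^2K)\big)$ such that the following hold.
\begin{enumerate}
\item[(i)] A trader who runs Algorithm~\ref{alg:main} has regret at most $R$, whatever integral allocations the others play.
\item[(ii)] If all traders run it, then in every market
\[
\E\,\Vol\ge\frac{\OPT}{2^{19}\,b}-NR.
\]
\end{enumerate}
In particular, the rule is $\Omega(\ln\ln K/\ln K)$-efficient. It takes $O(KV+T^{1/5})$ operations per active round.
\end{theorem}

The proof uses the fact that a trade involves only two parties.

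\begin{lemma}\label{lem:thin}
Let $P$ be an integral profile, $W$ a set of traders, and $P^-$ the profile with the orders of $W$ deleted. Form $Q$ from $P$ by letting each member of $W$ independently keep her allocation with probability $1/2$, and otherwise replace it by any integral allocation. Then
\[
\Phi(P)-\Phi(P^-)\le4\big(\E\,\Phi(Q)-\Phi(P^-)\big)\le4\,\E\sum_{a\in W}r_a(Q).
\]
\end{lemma}

\begin{proof}
The value of $\Phi$ is the size of any maximal pairing of buy shares with sell shares at the same venue. Extend a maximal pairing for $P^-$ to one for $P$. The old pairs are all present in $Q$, and each new pair is present with probability at least $1/4$. This gives the first inequality. For the second, pair up the shares executed in $Q$. The pairs with no party in $W$ form a pairing for $P^-$, and every other pair contributes a fill to a member of $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
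\emph{Regret.} Fix a trader, drop her index, and write $r(w)$ for $r_a(w;P^t)$. Gate $j$ is updated on the event $\{\beta=1,\ \sigma=j\le\kappa\}$. Given the past, this event and the rewards $r(y),r(z)$ are independent of the gate's own draw. On the event, that draw decides between $z$ and $y$. The event has probability at most $\eps/2$ in each active round, and each update contributes at most 2 in expectation to the second-moment sum in Lemma~\ref{lem:ew}. The gate therefore has expected regret at most $\rho=2V\sqrt{T/J}$ against each arm. That is, for $1\le j\le J$,
\begin{align}
\E\sum_t\ind(\beta=1,\ \sigma=j<\kappa)\,[r(y)-r(z)]&\le\rho,\label{eq:go}\\
\E\sum_t\ind(\beta=1,\ \sigma=j=\kappa)\,[r(z)-r(y)]&\le\rho.\label{eq:stop}
\end{align}
Sum \eqref{eq:go} over $j$ and allow $VT/J$ for the rounds with $\sigma=0$. This shows that, outside trials, the trader's expected regret against the sequence $y^t$ is at most $J\rho+VT/J$.

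Lemma~\ref{lem:safe} applies to the rounds with $\theta\ge1$ and $\beta=0$. The bit $\beta$ is independent of the past and of $(\theta,y,z,s)$. So over all rounds with $\theta\ge1$, the sequence $y^t$ has expected regret at most $2R_0$ against each strategy and against $z^t$. Trials cost at most $VT/J$ against any comparator. We conclude that
\begin{equation}
\E\sum_t\big[r_a(w^t;P^t)-r_a(P^t)\big]\le R_1:=2R_0+J\rho+2VT/J\label{eq:reg}
\end{equation}
for each of the sequences $w^t=u_a(t)$, $w^t=y_a^t$ and $w^t=z_a^t$. This gives (i), once we bound $R_1$ below.

\emph{Volume lost along the chain.} Now suppose that everyone runs the algorithm. Let $X=\E\,\Vol$ and $Z=\E\sum_t\Phi(z^t)$. Fix a round and consider only its active traders. For $1\le j\le J$, let $Q_j$ be the profile that would be played if $\theta=j$. The level $\theta$ is independent of the past and of all other draws, and $\eps\ge1/(2J)$. Hence every nonnegative function $F$ of the profile, which may also depend on $y$ and $z$, satisfies
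\begin{equation}
\min_j\E\,F(Q_j)\le2\,\E\,F(P^t).\label{eq:avg}
\end{equation}

For $0\le j\le J$, let $U_j$ be the profile in which $a$ plays $z_a$ if $\beta_a=1$ and $j<\kappa_a$, and plays $y_a$ otherwise. Let $W_j=\{a:\beta_a=1,\ \kappa_a=j\}$. The profiles $U_{j-1}$, $Q_j$ and $U_j$ agree outside $W_j$. Let $\delta_j\ge0$ be the drop in $\Phi$ when the orders of $W_j$ are deleted from $U_{j-1}$. Then both $\Phi(Q_j)$ and $\Phi(U_j)$ are at least $\Phi(U_{j-1})-\delta_j$.

In passing from $U_{j-1}$ to $Q_j$, a member $a$ of $W_j$ keeps $z_a$ if $\xi_a=1$ and switches to $y_a$ otherwise. Lemma~\ref{lem:thin}, applied to the bits $\xi$, gives $\E\,\delta_j\le4\,\E\sum_{a\in W_j}r_a(Q_j)$. Applied to the profile $z$, the set of all traders and the bits $\beta$, it gives $\E\,\Phi(U_0)\ge\frac14\E\,\Phi(z)$. So for every $j$,
\begin{equation}
\E\,\Phi(Q_j)\ge\tfrac14\E\,\Phi(z)-4\,\E\sum_{k=1}^J\sum_{a\in W_k}r_a(Q_k).\label{eq:chain}
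\end{equation}

\emph{The value of the safe allocations.} Different traders stop at different levels, so we need a bound on $r_a(y_a;Q_j)$ that holds at all levels at once. Let $\bar S_i$ be the sum of $y_{a',i}+z_{a',i}$ over sellers $a'$. For a buyer $a$, define
\[
\pi_a=\sum_i\min\Big(y_{a,i},\ \Big(\bar S_i-\sum_{a'\text{ a buyer ahead of }a\text{ at }i}(1-\beta_{a'})\,y_{a',i}\Big)^+\Big),
\]
and define $\pi_a$ symmetrically for sellers. In every $Q_j$, the traders with $\beta_{a'}=0$ play $y_{a'}$, and $S_i\le\bar S_i$. Hence $r_a(y_a;Q_j)\le\pi_a$ for all $j$.

For the buyers with $\beta_a=0$, the numbers $\pi_a$ are the fills obtained by serving just those buyers, in priority order, from the supplies $\bar S_i$. Writing $B_i,S_i$ for the totals in $Q_j$, we get
\begin{align*}
\sum_{\text{buyers }a}(1-\beta_a)\pi_a
&\le\sum_i\min(B_i,\bar S_i)
\le\Phi(Q_j)+\sum_i\min\big((B_i-S_i)^+,\bar S_i\big)\\
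&\le\Phi(Q_j)+\sum_{\text{sellers }a}\big[r_a(y_a;Q_j)+r_a(z_a;Q_j)\big].
\end{align*}
The last step uses the subadditivity of $x\mapsto\min(c,x)$ and \eqref{eq:short}. Add the symmetric inequality for sellers. Since $\pi_a$ does not depend on $\beta_a$, for every $j$ we have
\[
\E\sum_a\pi_a\le2\,\E\Big[2\Phi(Q_j)+\sum_a\big(r_a(y_a;Q_j)+r_a(z_a;Q_j)\big)\Big].
\]
Apply \eqref{eq:avg}, sum over rounds, and use \eqref{eq:reg} and \eqref{eq:sum}. This yields
\begin{equation}
\Pi:=\E\sum_{t,a}\pi_a^t\le4\big[2X+2(2X+NR_1)\big]=24X+8NR_1.\label{eq:pi}
\end{equation}

\emph{The value of the abandoned proposals.} Let $G_a=r_a(z_a;Q_{\kappa_a})$ if $\kappa_a\le J$, and $G_a=0$ otherwise. A trader's liquidity does not depend on her own allocation. Therefore $(\kappa_a,G_a,\pi_a)$ is independent of $(\theta,\beta_a,\xi_a)$. The double sum in \eqref{eq:chain} is at most $\sum_a\beta_a[\xi_aG_a+(1-\xi_a)\pi_a]$, whose mean is $\frac14\E\sum_a(G_a+\pi_a)$. With \eqref{eq:avg}, this gives
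\begin{equation}
2X\ge Z/4-\Pi-\E\sum_{t,a}G_a^t.\label{eq:almost}
\end{equation}

Now sum \eqref{eq:stop} over $j$. The event $\{\beta_a=1,\ \sigma_a=\kappa_a\}$ contains $\{\beta_a=1,\ \xi_a=0,\ \theta=\kappa_a\}$, on which $r_a(z_a;P^t)=G_a$. Also, given $(\kappa_a,\pi_a)$, it has probability at most $\eps/2$. Hence
\[
\frac\eps4\,\E\sum_tG_a^t-\frac\eps2\,\E\sum_t\pi_a^t\le J\rho,
\]
and so $\E\sum_{t,a}G_a^t\le2\Pi+4NJ\rho/\eps$. Substituting this and \eqref{eq:pi} into \eqref{eq:almost}, we obtain
\begin{equation}
74X\ge Z/4-24NR_1-4NJ\rho/\eps.\label{eq:wrap}
\end{equation}

Part (ii) follows from Theorem~\ref{thm:prop}, since $296\cdot1024<2^{19}$. It remains to bound the error terms. Both $VT/J$ and $J\rho/\eps$ are $O(VT^{4/5})$. By the weighted AM--GM inequality, $R_0$ and $V\Gamma$ are $O(V(T^{4/5}+K^2\ln^2K))$.
\end{proof}

Inequality \eqref{eq:wrap} did not use the particular sampling scheme. Any integral proposals that are learned from the trials can be made compatible with low regret, at the cost of a constant factor in volume.

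\subsection{Lower bound for integral allocations}

We now show that the factor $b$ in Theorem~\ref{thm:main} has the right order, even for traders who do not care about regret.

\begin{theorem}\label{thm:lb}
Let $L\ge2$ be an integer with $L^{2L}\le K$. If an integral rule, with or without public coins, is $\alpha$-efficient, then $\alpha\le4/L$. Hence $\alpha=O(\ln\ln K/\ln K)$. This holds already for $V=1$.
\end{theorem}

Let $D=L^L$ and arrange $D^2$ of the venues in a $D\times D$ grid. A \emph{meeting} has one buyer's seat and $D$ numbered sellers' seats, each carrying a list. We draw a random meeting as follows.
\begin{itemize}
\item Choose $k$ uniformly from $\{1,\dots,L\}$ and set $d=L^k$. Choose a uniform column, and a uniform set $A$ of $d$ venues in it. This is the buyer's list.
\item Divide the sellers' seats into $d$ groups of size $D/d$, one for each venue of $A$. A seller's list has one venue in every column. In the chosen column it is her group's venue. In the other columns it is uniform, independently of everything else.
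\end{itemize}

\begin{lemma}\label{lem:meet}
Suppose that, given the meeting, each participant chooses a venue with a law that depends only on her side and list, and that the buyer chooses independently of the sellers. Then a trade occurs with probability at most $4/L$.
\end{lemma}

\begin{proof}
Consider a seller whose list has an independent uniform venue in each column. Let $\lambda_i/D^2$ be the probability that she chooses venue $i$. If $\lambda$ denotes $\lambda_i$ at a uniform venue of the grid, then $\E\lambda=1$. Given that her list contains $i$, she chooses it with probability $\lambda_i/D$.

Condition on $A$. Only the $D/d$ sellers of its own group can choose a venue $i\in A$, so one of them does with probability at most $\min(1,\lambda_i/d)$. The probability of a trade is thus at most
\[
\max_{i\in A}\min(1,\lambda_i/d)\le\frac1L+\sum_{i\in A}\Big[\frac{\lambda_i}d\,\ind(d/L<\lambda_i\le dL)+\ind(\lambda_i>dL)\Big].
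\]
Given $k$, each venue lies in $A$ with probability $d/D^2$. By Markov's inequality $d\,\P(\lambda>dL)\le1/L$, so the right side has mean at most
\[
\frac2L+\E\big[\lambda\,\ind(L^{k-1}<\lambda\le L^{k+1})\big].
\]
Each value of $\lambda$ is counted for at most two values of $k$. Averaging over $k$ gives $4/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We plant a perfect solution that the traders cannot see. Given a meeting, assign a \emph{home} venue to each seat as follows. Pick one seller uniformly. Her home, and the buyer's, is her venue in the chosen column. Every other seller gets a uniform home among her other $D-1$ venues. Then
\begin{equation}
\text{given the meeting, the home of each seat is uniform on its list.}\label{eq:home}
\end{equation}

All the probabilities involved are rational. So for arbitrarily large $n$ there is a collection of $n$ meetings with homes whose empirical distribution is exactly the one described. The \emph{type} of a seat is its side, list and home. Create one trader for each seat, with that seat's type, so that $N=n(D+1)$. Traders are not told their homes.

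The market consists of $T$ independently generated epochs. In each, the $n$ meetings are held one per round, in a uniformly random order. The traders of each type are assigned to the seats of that type by a uniformly random bijection. The participants of a meeting have volume 1, and priority follows seat number. Every trader is active exactly $T$ times. Sending everyone home gives a trade in every round, so $\OPTI=nT$.

Define the \emph{ancestry} of a trader before epoch $\tau$ recursively. For $\tau=1$ it consists of her side and list. For $\tau>1$ it consists of her meeting in epoch $\tau-1$ without its homes, its round number, her seat in it, and the ancestries before epoch $\tau-1$ of all its participants.

Fix a round, and expose the ancestries of its participants backwards, one epoch at a time. The number of steps is bounded in terms of $D$ and $T$. Each step draws a seat of a given type, or a round number, without replacement from a pool whose size is proportional to $n$. Up to total variation distance $O(1/n)$, with a constant depending only on $D$ and $T$, we may therefore assume that the draws are independent and uniform, and that the meetings exposed within each epoch are distinct. In that case different participants have disjoint sets of traders in their ancestries.

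Draw a uniform seat of a given type. By \eqref{eq:home}, the law of its meeting and seat number does not depend on the home in that type. Induction on $\tau$ now shows that, in the process with independent draws, the law of a trader's ancestry depends only on her side and list. Moreover, given the meeting in our fixed round, the ancestries of its participants are independent.

Condition on all the public coins, which are independent of the market. A participant's choice is then determined by her ancestry and by the private coins of the traders in it. So Lemma~\ref{lem:meet} applies, and the round has a trade with probability at most $4/L+O(1/n)$. Averaging the definition of efficiency over our random market gives
\[
\alpha\,nT-n(D+1)R(T)\le\big(4/L+O(1/n)\big)\,nT.
\]
Divide by $nT$, let $n\to\infty$, and then let $T\to\infty$.
\end{proof}

This proof uses a large population, and relies on $R(T)$ being independent of $N$. Against the benchmark $\OPT$, a fixed population suffices. Take one trader for each side and list, and hold $T$ independent meetings, merging seats with equal lists. Lemma~\ref{lem:meet} applies given the past and the public coins, so $\E\,\Vol\le4T/L$, even if the traders pool all their information between rounds. If instead everyone spreads her share evenly over her list, each round executes $1/D$ times the number of distinct sellers. A seat repeats another seat's list with probability at most $D^{2-D}\le1/2$, so $\E\,\OPT\ge T/2$.

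\subsection{Lower bound without public coins}

\begin{theorem}\label{thm:priv}
If an integral rule that uses no public coins is $\alpha$-efficient, then $\alpha\le4/K$.
\end{theorem}

\begin{proof}
Let $V=1$ and $m=\lceil K/2\rceil$. For each $w\in\{0,1\}^T$, create a block of traders. It contains one buyer with access to all venues, and one seller for each list of size $m$. There are $T$ epochs of $2^T$ rounds. In epoch $\tau$, the buyer of each block $w$ has a round alone with one seller from the block that differs from $w$ only in coordinate $\tau$.

We choose these sellers one round at a time. The rule and the earlier part of the market determine the law of the buyer's choice. Take the seller whose list consists of the $m$ least likely venues. Each of them has probability at most $1/(K-m+1)\le2/K$. The resulting market is deterministic.

Before epoch $\tau$, no round joins two blocks that differ in coordinate $\tau$. Neither of the two traders has been active earlier in epoch $\tau$. Their choices are therefore independent, and they trade with probability at most $2/K$.

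On the other hand, pick a uniform venue and send to it everyone who has access. This gives a trade in at least half the rounds on average, so $\OPTI\ge2^TT/2$. Since $N=2^T(1+\binom Km)$, efficiency implies
\[
\frac\alpha2\le\frac2K+\Big(1+\binom Km\Big)\frac{R(T)}T.
\]
Let $T\to\infty$.
\end{proof}

\noindent\textbf{Comparison with the results of \citep{abd}:}
The integral algorithm of that paper has regret of order $T^{2/3}$ and uses only private coins. By Theorem~\ref{thm:priv}, a market of its users can lose a factor of $K/4$ in volume. The same is true of every improvement of it that uses only private coins, however small its regret. Algorithm~\ref{alg:main} reduces this factor to the optimal $\Theta(\ln K/\ln\ln K)$, with regret of order $T^{4/5}$.

\section{Discussion}

The hard instances have orders that are small relative to the number of venues, as when trading is in large indivisible blocks. If every order has at least $2K$ units, a trader can afford to send at least $\lceil v_{a,i}/2\rceil$ units to each venue on her list, where $v_a$ is her fractional allocation. Taking as gains the indicators of complete fills, the proof of Theorem~\ref{thm:frac} then gives a quarter of the optimum.

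Our bounds for integral allocations determine the order of growth in $K$. The constant in Theorem~\ref{thm:main} has not been optimized, and is too weak to be informative for a few dozen venues. We also do not claim that the exponent $4/5$ is optimal. It remains open whether the same efficiency is compatible with regret of order $\sqrt T$.

\end{document}
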